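\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\si}{\mathsf i}
\newcommand{\sm}{\mathsf m}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\EA}{E_{\mathrm{AMP}}}
\newcommand{\EB}{E_{\mathrm{Bayes}}}

\title{Joint Recovery from Overlapping Bootstrap Samples:\\
An Exact Threshold in the Number-on-the-Forehead Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bagging, Bolasso and JOBS recover a signal from $K$ overlapping bootstrap samples of its measurements. We ask what any method of this kind can achieve. Each sample is held by a learner with unlimited computing power, and the learners exchange messages, somewhat longer than the signal, for any fixed number of rounds. Because the samples overlap, this is a number-on-the-forehead communication problem. For Gaussian measurements and any bounded i.i.d.\ prior, we find a sharp critical sample size, given by a scalar formula. Below it, the optimal error equals that of approximate message passing, whatever the pattern of overlaps. Above it, joint recovery is strictly better. When the problem has a single free-energy barrier, the optimal error jumps at the critical size to the Bayes error of the pooled data. The lower bound comes from a new entropy argument that runs the scheme on a grid of problem instances with shared measurements and different signals.
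\end{abstract}

\section{Introduction}
Compressed sensing seeks a structured vector $x\in\mathbb R^n$ from measurements
\begin{equation}\label{eq:model}
y=Ax+\sigma z .
\end{equation}
When $A$ is Gaussian and the entries of $x$ follow a known prior, two errors serve as benchmarks. One is the error $\EA$ of Bayesian approximate message passing (AMP) \cite{dmm,bm}. The other is the Bayes error $\EB$ \cite{rp,adaptive}. For sparse priors and few measurements there is a \emph{hard phase}, in which $\EA$ can be far larger than $\EB$ \cite{kmssz}.

Resampling methods work with subsets of the measurements. Bagging \cite{bagging} averages estimates fitted to $K$ bootstrap samples of size $L$, and Bolasso \cite{bolasso} intersects their supports. Liu, Chin and Tran \cite{jobs} proposed JOBS, in which the $K$ fits collaborate through a row-sparsity penalty. They observed gains over $\ell_1$ minimization when measurements are scarce, and studied how performance depends on $L$ and $K$. Their guarantees require each sample to have the restricted isometry property by itself. This leaves open the basic question about collaboration: \emph{how large must the samples be before fitting them jointly achieves something that message passing cannot?}

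We answer this question for all methods at once. The local solvers may be replaced by arbitrary computations, including exhaustive search. The penalty may be replaced by an arbitrary exchange of messages over a fixed number of rounds.

Earlier exact results concern restricted computation. They cover bagged convex estimators \cite{takahashi,koriyama}, convex penalties \cite{cm}, first-order methods with a fixed number of iterations \cite{cmw,mwu}, and low-degree polynomials \cite{mwein,fjsw}. The closest is \cite{cmw}, which shows that first-order methods cannot beat AMP. Lower bounds that allow unlimited local computation, such as \cite{braverman,dudeja}, give orders of magnitude and assume \emph{disjoint} data. Their proofs use the fact that disjoint data sets stay independent given the signal and the messages. Overlapping samples do not have this property. They place us in the number-on-the-forehead model \cite{cfl,bns}, and we know of no earlier estimation problem whose optimal error has been found exactly in that model.

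The contributions are as follows.
{\it (i)} We define a critical ratio $\alpha^\star$ by a scalar formula. We prove that samples with $\alpha n$ distinct measurements, $\alpha<\alpha^\star$, cannot beat $\EA$, however they overlap.
{\it (ii)} We give a scheme that beats $\EA$ for every $\alpha>\alpha^\star$. With a single barrier it reaches $\EB$, so the optimal error is determined for every $\alpha\ne\alpha^\star$.
{\it (iii)} To prove (i), we develop an entropy method for overlapping data. It builds on the cube argument of \cite{bns}, the grids of \cite{klm}, and the conditionally independent copies of \cite{szegedy}. The new step is to give every grid point its own signal and to show that these signals stay nearly orthogonal while the learners communicate.

Section~\ref{sec:model} defines the schemes and explains the threshold informally. Section~\ref{sec:prelim} collects background. Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. Three auxiliary proofs are in the Appendix.

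\section{Joint Recovery Schemes}\label{sec:model}
\subsection{Measurements and Samples}
In \eqref{eq:model}, the entries of $A$ are i.i.d.\ $\mathcal N(0,1/n)$, $z$ is standard Gaussian, and $\sigma>0$ is fixed. The entries of $x$ are i.i.d.\ copies of a bounded, nonconstant variable $X$, and $x,A,z$ are independent. Sparse signals correspond to an atom of $X$ at zero. Subtracting $\E X$ from every entry of $x$, and the corresponding amount from each measurement, does not change the problem. In the proofs we therefore assume $\E X=0$.

The samples $\mathcal I_1,\dots,\mathcal I_K$ are sets of row indices, since a repeated row adds no information. They are known to everyone and independent of $(x,A,z)$, so we treat them as deterministic. Learner $j$ holds $D_j=(A[\mathcal I_j],y[\mathcal I_j])$.

For nonempty $J\subseteq\{1,\dots,K\}$, the \emph{cell} $(A_J,y_J)$ consists of the rows held by exactly the learners in $J$. We fix $K$, let $n\to\infty$, and assume that each cell is either empty or has $\beta_Jn+o(n)$ rows with $\beta_J>0$. From now on $J$ ranges over the nonempty cells. Put
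\[
\alpha_j=\sum_{J\ni j}\beta_J,\qquad \alpha=\max_j\alpha_j,\qquad
\delta=\sum_J\beta_J,\qquad d=\max_J|J|,
\]
and assume $0<\alpha_j<\delta$. For example, take $K\ge2$ bootstrap samples of size $L\sim\rho m$ from $m\sim\delta_0n$ measurements. The assumptions then hold almost surely, with $\alpha=\delta_0(1-\exp(-\rho))$, $\delta=\delta_0(1-\exp(-K\rho))$ and $d=K$.

\subsection{Schemes}
\begin{definition}[Joint recovery scheme]
A $(T,N)$-scheme has $T$ turns. In each turn a prescribed learner writes $N$ bits on a public blackboard. These bits are an arbitrary, possibly randomized, function of its data and the blackboard. At the end, a prescribed learner computes $\hat x$ from its data and the blackboard. The risk is $\E\|\hat x-x\|^2/n$.
\end{definition}

With estimates rounded to $O(\log n)$ bits per entry, Bagging and the selection step of Bolasso are schemes with $T=K$ and $N=O(n\log n)$. This remains true for any base estimator and any aggregation rule. JOBS is solved in \cite{jobs} by ADMM, which alternates a ridge regression on each sample with a shrinkage of the posted vectors. Any fixed number of these iterations is also a scheme.

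\subsection{Intuitive Explanation of the Threshold}
This subsection is heuristic. Suppose that the learners share an estimate with error $E$ per coordinate. By correlating residuals with the columns of $A$, a block of $\beta n$ rows yields a Gaussian observation of $x$ with signal-to-noise ratio (SNR) $\beta/(\sigma^2+E)$. AMP treats every row in this way. A learner can instead use its own $\alpha n$ rows exactly, and receive the other rows as a Gaussian observation with SNR $(\delta-\alpha)/(\sigma^2+E)$. The ratio $\alpha^\star$ is the point at which this begins to improve on $E=\EA$.

The difficulty is to show that nothing else helps. A few samples together may determine $x$ almost exactly, and shared rows let the learners compute in ways that have no analogue for disjoint data. We will arrange for a speaker's data to serve $k$ instances with different signals. One message then serves all $k$ instances, and its cost to each is only $N/k$ bits.

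\section{Preliminaries}\label{sec:prelim}
\subsection{Information Inequalities}
Logarithms are natural, and $P_V$ is the orthogonal projection onto $V$. For a probability measure $\nu$ determined by $S$, let $\KL(U\,|\,S\,\|\,\nu)$ be the expected divergence of the law of $U$ given $S$ from $\nu$. We use the chain rule, superadditivity when $\nu$ is a product measure, and
\begin{equation}\label{eq:cond}
\KL(U\,|\,S,W\,\|\,\nu)=\KL(U\,|\,S\,\|\,\nu)+I(U;W\,|\,S).
\end{equation}
Let $Y_s=\sqrt s\,x+\xi$, where $\xi$ is fresh standard Gaussian noise, and let $\mmse(x|S)=\E\|x-\E[x|S]\|^2$. The I-MMSE relation \cite{gsv} and the chain rule give, for any $S$ and $W$,
\begin{equation}\label{eq:immse}
\tfrac s2\,\mmse(x|S,Y_s)\le I(x;Y_s|S)\le \tfrac s2\,\mmse(x|S,W)+I(x;W|S).
\end{equation}
Write $\si(\gamma)$ and $\sm(\gamma)$ for the mutual information and the MMSE of $X$ observed in Gaussian noise at SNR $\gamma$. Then $\si'=\sm/2$, and $\sm$ is Lipschitz and strictly decreasing \cite{gsv,gwsv}.

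\begin{lemma}[Approximate sufficiency]\label{lem:suff}
Suppose that the posterior of $x$ given $S$ has density proportional to $\exp f$ with respect to the prior. If the function $f'$ is determined by $S'$, then $I(x;S)\le I(x;S')+2\,\E\sup|f-f'|$, where the supremum is over the support of the prior.
\end{lemma}
\begin{proof}
Nonnegativity of divergence gives $I(x;S')\ge\E[f'(x)-\log\int\exp f']$, where the integral is against the prior. With $f$ in place of $f'$, the right side equals $I(x;S)$.
\end{proof}

\subsection{The Replica Formula}
For $a>0$ and $\lambda,e\ge0$, define
\[
c(e)=\frac12\Big[\log\Big(1+\frac e{\sigma^2}\Big)-\frac e{\sigma^2+e}\Big],\qquad
\phi(e;a,\lambda)=\si\Big(\lambda+\frac a{\sigma^2+e}\Big)+a\,c(e).
\]
The function $c$ increases to infinity. Let $\Psi(a,\lambda)=\min_e\phi(e;a,\lambda)$, and let $M(a,\lambda)$ be the smallest minimizer.

\begin{theorem}[Replica formula]\label{th:rs}
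If $D$ consists of $an+o(n)$ rows of \eqref{eq:model}, then $I(x;D,Y_\lambda)/n\to\Psi(a,\lambda)$.
\end{theorem}
For $\lambda=0$ and any bounded prior, this is \cite[Theorem 3]{adaptive}, written for mutual information; see also \cite{rp}. Appendix~\ref{app:rs} deduces the case $\lambda>0$.

Differentiation gives
\begin{equation}\label{eq:dphi}
\partial_e\phi=\frac{a}{2(\sigma^2+e)^2}\Big[e-\sm\Big(\lambda+\frac a{\sigma^2+e}\Big)\Big].
\end{equation}
The bracket vanishes at every minimizer, so $\partial_\lambda\phi=e/2$ there. The function $\Psi$ is concave in $\lambda$, and its right derivative is $M/2$ by the envelope theorem. If $\lambda'>\lambda$, concavity and \eqref{eq:dphi} show that every minimizer at $\lambda'$ is strictly smaller than every minimizer at $\lambda$.

We will use the following consequence of \eqref{eq:immse} several times. Suppose that $I(x;S,Y_s)/n\to\Psi(a,\lambda+s)$ for all rational $s\ge0$. Letting $n\to\infty$ and then $s\downarrow0$ gives
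\begin{equation}\label{eq:robust}
I(x;W|S)=o(n)\quad\Longrightarrow\quad \mmse(x|S,W)\ge nM(a,\lambda)-o(n).
\end{equation}

\begin{lemma}[Posterior means]\label{lem:conc}
Let $S$ consist of $an+o(n)$ rows and independent Gaussian observations of total SNR $\lambda>0$. Suppose that $\Psi(a,\cdot)$ is differentiable at $\lambda$, and put $\bar v=\E[x|S]$. Then $\|x-\bar v\|^2/n\to M(a,\lambda)$ in probability. Also, $\langle x-\bar v,w\rangle/n\to0$ in probability for every $w$ that is determined by $S$ and has uniformly bounded entries.
\end{lemma}

\subsection{Residual Queries}
We use an orthogonalized form of AMP, based on Gaussian conditioning \cite{bolthausen,bm,mwu}. Fix $\mathrm{Var}\,X=E_0>E_1>\dots>0$, and put
\[
\Gamma_t=\sigma^2+E_t,\qquad \kappa_t=\Gamma_t^{-1}-\Gamma_{t-1}^{-1},\qquad \Gamma_{-1}^{-1}=0 .
\]
Consider one block $(A,y)$ of $\beta n+o(n)$ rows, and vectors $v^0=0,v^1,\dots$ with uniformly bounded entries. Let $u^t$ be the component of
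$\Gamma_t^{-1}(y-Av^t)-\Gamma_{t-1}^{-1}(y-Av^{t-1})$
orthogonal to $u^0,\dots,u^{t-1}$. The \emph{answers} of round $t$ are $y-Av^t$ and $A^\top u^t$. Set
\begin{equation}\label{eq:g}
g^t=A^\top u^t+\beta\,(\Gamma_t^{-1}v^t-\Gamma_{t-1}^{-1}v^{t-1}).
\end{equation}

\begin{lemma}[Residual queries]\label{lem:query}
Suppose that each $v^r$ depends on the block only through the answers of earlier rounds, and that
\begin{equation}\label{eq:gram}
\langle x-v^r,x-v^{r'}\rangle/n\to E_{\max(r,r')}\quad\text{in probability},\qquad r,r'\le t.
\end{equation}
Then $\|u^t\|^2/n\to\beta\kappa_t$ in probability, and $\E\|g^t-H^t\|^2=o(n)$, where
\[
H^t=\beta\kappa_t\,x+\sqrt{\beta\kappa_t}\,\xi^t .
\]
Here $\xi^t$ is standard Gaussian and is independent of $x$, the data outside the block, and all earlier rounds, taken together.
\end{lemma}
Suppose that several disjoint blocks, with $\beta n+o(n)$ rows in total, are queried with the same vectors. Apply the lemma round by round and block by block. The resulting noises are i.i.d., and independent of $x$ and the data outside these blocks. The vectors $H$ up to round $t$ thus have total SNR $\beta/\Gamma_t$, and their sum is a sufficient statistic for them.

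\section{Theoretical Results for Joint Recovery}\label{sec:results}
\subsection{The Critical Sample Size}
Let $F(e)=\sm(\delta/(\sigma^2+e))$. By \eqref{eq:dphi}, its fixed points are the critical points of $\phi(\cdot;\delta,0)$. The error $\EA$ is the largest fixed point, and $\EB=M(\delta,0)$. The problem is in the \emph{hard phase} if $\EA$ does not minimize $\phi(\cdot;\delta,0)$. It has a \emph{single barrier} if the critical points of $\phi(\cdot;\delta,0)$ are exactly two local minima and one local maximum.

\begin{definition}[Critical ratio]
For $0<a\le\delta$, a number $E$ is \emph{$a$-stable} if it is a global minimizer of
\[
e\ \longmapsto\ \si\Big(\frac{\delta-a}{\sigma^2+E}+\frac a{\sigma^2+e}\Big)+a\,c(e).
\]
Let $\mathcal E(a)$ be the largest $a$-stable number, and let
$\alpha^\star=\sup\{a\le\delta:\ \EA\text{ is $a$-stable}\}$.
\end{definition}

\begin{proposition}\label{prop:scalar}
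The number $\mathcal E(a)$ exists and is a fixed point of $F$. Moreover:
\begin{enumerate}
\item[(i)] $\alpha^\star>0$, and $\alpha^\star<\delta$ exactly in the hard phase.
\item[(ii)] If $a<\alpha^\star$, then $\EA$ is the unique minimizer of $\phi(\cdot;a,\lambda_a)$, where $\lambda_a=(\delta-a)/(\sigma^2+\EA)$. In particular $\mathcal E(a)=\EA$.
\item[(iii)] If $\alpha^\star<a<\delta$, then $\mathcal E(a)<\EA$. With a single barrier, $\mathcal E(a)=\EB$.
\end{enumerate}
\end{proposition}

\subsection{Lower and Upper Bounds}
\begin{theorem}[Lower bound for overlapping samples]\label{th:lower}
Let $\alpha<\alpha^\star$, let $T$ be fixed, and let $N=o(n^{1+1/d})$. Every sequence of $(T,N)$-schemes satisfies
\[
\liminf_{n\to\infty}\ \E\|\hat x-x\|^2/n\ \ge\ \EA .
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{th:upper}
For every $\varepsilon>0$ there are a fixed $T$ and a sequence of $(T,O(n\log n))$-schemes with
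\[
\limsup_{n\to\infty}\ \E\|\hat x-x\|^2/n\ \le\ \mathcal E(\alpha)+\varepsilon .
\]
\end{theorem}

\subsection{The Exact Performance Limit}
Let $\mathcal R$ be the infimum of the upper limits of the risk, over all sequences of schemes with $T$ fixed and $N=o(n^{1+1/d})$.

\begin{theorem}[Sharp threshold]\label{th:main}
If $\alpha<\alpha^\star$, then $\mathcal R=\EA$. If $\alpha>\alpha^\star$, then $\mathcal R<\EA$. With a single barrier,
\[
\mathcal R=\begin{cases}\EA,&\alpha<\alpha^\star,\\ \EB,&\alpha>\alpha^\star.\end{cases}
\]
\end{theorem}
This follows from the three statements above and from \eqref{eq:robust}, which gives $\mathcal R\ge\EB$ when $S$ is the pooled data.

The threshold depends on $K$ and on the overlaps only through $\delta$. For bootstrap samples in the hard phase, joint recovery beats AMP when $\delta_0(1-\exp(-\rho))>\alpha^\star$, and fails to do so under the reverse inequality.

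The gain just above the threshold requires collaboration. At $a=\alpha^\star<\delta$, the number $\EA$ is a minimizer at $\lambda_a>0$, so all minimizers at $\lambda=0$ exceed it. By continuity, $M(a,0)>\EA$ for $a$ slightly above $\alpha^\star$. In this range every learner alone does worse than AMP, while with a single barrier the learners together reach $\EB$.

The threshold can be small. Let $X$ take finitely many values, with entropy $h_X$. Take $\delta$ small enough that $\sm(\delta/e_0)>e_0$ for some $e_0>0$. Then $\EA>e_0$ for every $\sigma$. Comparing $\phi(0;a,\lambda)\le h_X$ with $\phi(\EA;a,\lambda)\ge a\,c(e_0)$ gives $\alpha^\star\le h_X/c(e_0)$, which tends to zero with $\sigma$.

\section{Proofs of Main Theoretical Results}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{prop:scalar}}
Fix $E$, and let $\lambda=(\delta-a)/(\sigma^2+E)$ and $\gamma=\delta/(\sigma^2+E)$. For $e\ne E$, put $\Delta=(\sigma^2+e)^{-1}-(\sigma^2+E)^{-1}$. Then
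\[
\frac{\phi(e;a,\lambda)-\phi(E;a,\lambda)}a=\frac{\si(\gamma+a\Delta)-\si(\gamma)}a+c(e)-c(E).
\]
The right side is strictly decreasing in $a$, because $\si$ is strictly concave. So an $a$-stable number is the unique minimizer for every smaller $a$. This proves (ii).

The $a$-stable numbers form a closed set. It contains $\EB$, which is $\delta$-stable, and it consists of fixed points of $F$ by \eqref{eq:dphi}. Hence $\mathcal E(a)$ exists. For small $a$, the map $e\mapsto\sm(\lambda_a+a/(\sigma^2+e))$ is a contraction with fixed point $\EA$, so $\alpha^\star>0$. By continuity, $\EA$ is $a$-stable exactly for $a\in(0,\alpha^\star]$. This proves (i) and the first part of (iii).

Finally, let $\alpha^\star<a<\delta$, and let $e\ne\EA$ minimize $\phi(\cdot;a,\lambda_a)$. If $e>\EA$, then \eqref{eq:dphi} gives $e\le F(e)$, which is false beyond the largest fixed point. So $e<\EA$, and \eqref{eq:dphi} gives $e>F(e)$. Thus $\phi(\cdot;\delta,0)$ is increasing at $e$, and with a single barrier $e$ lies to the left of the local maximum. For $E\in[e,\EA)$ we have $\lambda>\lambda_a$, so all minimizers are below $e$ and $E$ is not $a$-stable. The only remaining fixed point is $\EB$. \qed

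\subsection{Removing What Message Passing Can Extract}
For the lower bound, we first give all learners the complete record $\T$ of a long run of AMP. Assume $\alpha<\alpha^\star$, and let $\mu$ be the law of $x$ given $\T$.

\begin{proposition}\label{prop:centre}
There are a function $\T$ of the data, a subspace $V$ of dimension $o(n)$ determined by $\T$, and matrices $B_J$ with $L_J\le\beta_Jn+o(n)$ rows that act on $V^\perp$, with the following properties. Write $\tilde x=P_{V^\perp}x$ and $B_{[j]}=(B_J)_{J\ni j}$.
\begin{enumerate}
\item[(a)] Given $\T$, the data $D_j$ and $B_{[j]}$ determine each other. Given $(\T,x)$, the $B_J$ are independent. With respect to the law $Q_J$ of i.i.d.\ $\mathcal N(0,1/n)$ entries, they have densities
\[
\ell_J(B_J;x)=\Big(1+\frac{\|\tilde x\|^2}{n\sigma^2}\Big)^{L_J/2}\exp\Big(-\frac{\|B_J\tilde x\|^2}{2\sigma^2}\Big).
\]
\item[(b)] Put $\ell_{[j]}=\prod_{J\ni j}\ell_J$ and $Z_j=\int\ell_{[j]}\,d\mu$. Then $\E\log Z_j=o(n)$.
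\item[(c)] If $I(x;W|\T,B_{[j]})=o(n)$, then $\mmse(x|\T,B_{[j]},W)\ge n\EA-o(n)$.
\item[(d)] For $W$ as in (c), let $\mathcal V\subseteq V^\perp$ have dimension $o(n)$ and be determined by $(\T,W)$. Then $\E\|P_{\mathcal V}\tilde x\|^2=o(n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Run $R$ rounds of residual queries on all cells, with $R$ fixed for now. Use $E_{t+1}=F(E_t)$, which decreases strictly to $\EA$. Obtain $v^{t+1}$ by applying the scalar posterior mean at SNR $\delta/\Gamma_t$ to each entry of $\sum_{r\le t}\sum_Jg_J^r$. This function is bounded and Lipschitz.

If Lemma~\ref{lem:query} applies through round $t$, then $v^{t+1}$ is within $o_P(\sqrt n)$ of the posterior mean given $(H_J^r)_{J,\,r\le t}$. These posterior means form a martingale with i.i.d.\ coordinates. The law of large numbers gives \eqref{eq:gram} for the next round, so the lemma applies in every round.

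Let $\T$ be the collection of all answers. Put $V=\mathrm{span}(v^t:t<R)$ and $U_J=\mathrm{span}(u_J^t:t<R)$. Since $v^0=0$, the space $U_J$ contains $y_J$ and $A_JV$. Let $B_J$ be the matrix of $P_{U_J^\perp}A_JP_{V^\perp}$ in orthonormal bases determined by $\T$.

\emph{Step 1: the conditional law.} The record $\T$ determines $y_J$ and $P_{U_J}A_J$, and the rest of $A_J$ is $B_J$. Consider a reference model in which $y$ is standard Gaussian and independent of $A$. There $\T$ consists of $y$ and adaptively chosen matrix-vector products. Given $\T$, the $B_J$ are therefore independent with laws $Q_J$. Given $x$, the true model has density $\prod_J\exp(-\|y_J-A_Jx\|^2/2\sigma^2)$ with respect to the reference, up to a function of $y$. Also,
\[
\|y_J-A_Jx\|^2=\|y_J-P_{U_J}A_Jx\|^2+\|B_J\tilde x\|^2 .
\]
This proves (a). Integrating out $B_J$ shows that cell $J$ contributes
\[
f_J(x')=-\sum_{t<R}\frac{(\langle u_J^t,y_J\rangle-\langle A_J^\top u_J^t,x'\rangle)^2}{2\sigma^2\|u_J^t\|^2}
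-\frac{L_J}2\log\Big(1+\frac{\|P_{V^\perp}x'\|^2}{n\sigma^2}\Big)
\]
to the log-likelihood of $\T$. Here $\langle u_J^t,y_J\rangle$ equals $\Gamma_0\|u_J^0\|^2$ for $t=0$ and vanishes for $t>0$.

\emph{Step 2: the information in $\T$.} Compare
\[
S=(\T,D_j,Y_s)\qquad\text{with}\qquad S'=\big((H_J^t)_{J\not\ni j,\,t<R},\,D_j,\,Y_s\big).
\]
Their log-likelihoods share the terms from $D_j$ and $Y_s$. The remaining term for $S'$ is $\langle\sum H_J^t,x'\rangle-\lambda\|x'\|^2/2$, where $\lambda=(\delta-\alpha_j)/\Gamma_{R-1}$. Replacing $H_J^t$ by $g_J^t$ gives a function determined by $S$, with expected uniform error $o(n)$.

The remaining term for $S$ is $\sum_{J\not\ni j}f_J$. Rerun the recursion with $H_J^t$ in place of $g_J^t$ for $J\not\ni j$; this uses only $S'$. It reproduces each $v^t$ to within $o_P(\sqrt n)$, by induction, because $\|A\|=O_P(1)$, the scalar posterior means are Lipschitz, and $\|u_J^t\|^2/n$ has a positive limit. By \eqref{eq:g} it also reproduces each $A_J^\top u_J^t$. Substitute these vectors into $f_J$, and replace $\|u_J^t\|^2$ by $n\beta_J\kappa_t$ and $L_J$ by $n\beta_J$. The limiting Gram matrix of $v^1,\dots,v^{R-1}$ is nonsingular, so the resulting $f_J'$ satisfies $\sup|f_J-f_J'|=o_P(n)$. Both $\sup|f_J|/n$ and $\sup|f_J'|/n$ are bounded in $L^2$, so this also holds in expectation.

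Apply Lemma~\ref{lem:suff} in both directions, and then Theorem~\ref{th:rs}. This gives $I(x;S)/n\to\Psi(\alpha_j,\lambda+s)$. The same argument without $D_j$ and $Y_s$ gives $I(x;\T)/n\to\si(\delta/\Gamma_{R-1})$. Now let $R=R_n\to\infty$ sufficiently slowly. For all rational $s\ge0$,
\begin{equation}\label{eq:limits}
\frac{I(x;\T,D_j,Y_s)}n\to\Psi(\alpha_j,\lambda_{\alpha_j}+s),\qquad
\frac{I(x;\T)}n\to\si\Big(\frac\delta{\sigma^2+\EA}\Big),
\end{equation}
and $\|\tilde x\|^2\le\|x-v^{R-1}\|^2=n\EA+o_P(n)$.

\emph{Step 3: conclusions.} Proposition~\ref{prop:scalar}(ii) and \eqref{eq:limits} give $I(x;B_{[j]}|\T)=n\alpha_jc(\EA)+o(n)$. A Gaussian integral gives $\E[\log\ell_J|\T,x]=L_J\,c(\|\tilde x\|^2/n)$. Hence the nonnegative quantity
\[
\E\log Z_j=\E\log\ell_{[j]}-I(x;B_{[j]}|\T)
\]
is $o(n)$, which is (b). Part (c) follows from \eqref{eq:limits} and \eqref{eq:robust}.

For (d), fix $\theta>0$. Round $P_{V\oplus\mathcal V}\,x$ to a point $w$ of a $\theta\sqrt n$-net of a ball of radius $O(\sqrt n)$ in $V\oplus\mathcal V$. The net has $\exp(o(n))$ points, so (c) applies to $(W,w)$. Therefore
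\[
n\EA-o(n)\le\E\|x-w\|^2\le\E\|\tilde x\|^2-\E\|P_{\mathcal V}\tilde x\|^2+\theta^2n .
\]
Let $n\to\infty$ and then $\theta\to0$.
\end{proof}

\subsection{Arrays of Problem Instances}
Fix a scheme as in Theorem~\ref{th:lower}. By fixing its best random seed, we may assume that it is deterministic. Since $N=o(n^{1+1/d})$, we can choose integers $k=k_n$ with
\begin{equation}\label{eq:k}
k^d=o(n),\qquad N/k=o(n).
\end{equation}

Let $\Omega=\prod_{j=1}^K\{1,\dots,k_j\}$, where each $k_j$ is $1$ or $k$. An \emph{array} on $\Omega$ is a family of signals $x^\omega$ and matrices $B_J^\omega$, for $\omega\in\Omega$, that is jointly distributed with a single $\T$ and satisfies three conditions.
\begin{enumerate}
\item[(A1)] $B_J^\omega$ does not depend on the coordinates $\omega_j$ with $j\in J$.
\item[(A2)] For each $\omega$, the triple $(\T,x^\omega,(B_J^\omega)_J)$ has the law of $(\T,x,(B_J)_J)$.
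\item[(A3)] The joint law is invariant under permuting the values of any one coordinate.
\end{enumerate}
By (A1), cell $J$ has one \emph{copy} for each value of $(\omega_i)_{i\notin J}$. Each copy is used by at most $k^d$ points. Learner $j$ sees the same data along every line in direction $j$.

Run the scheme at each point, and let $\Pi^\omega$ be the current blackboard there. The \emph{label} of the array is $\Lambda=(\T,(\Pi^\omega)_\omega)$.

We compare the array with two reference laws, both conditional on $\T$. Under $\mathsf Q$, the signals have law $\mu$, the copies of cell $J$ have law $Q_J$, and all are independent. Under $\mathsf P$, the signals are again i.i.d.\ with law $\mu$. Given the signals, the copies are independent, and a copy $C$ of cell $J$ has density
\[
Z_C^{-1}\prod_{\omega\text{ uses }C}\ell_J(\,\cdot\,;x^\omega)
\]
with respect to $Q_J$. Here $Z_C$ is the normalizing constant. Define
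\begin{gather*}
h=\frac{\KL(\text{array}\,|\,\Lambda\,\|\,\mathsf Q)}{|\Omega|}-\sum_J\E\log\ell_J,\qquad
\zeta=\frac1{|\Omega|}\sum_C\E\log Z_C,\\
\eta=\frac{\KL(\text{array}\,|\,\Lambda\,\|\,\mathsf P)}{|\Omega|}.
\end{gather*}
By (A2),
\begin{equation}\label{eq:eta}
\eta=h+\zeta .
\end{equation}

The term $\zeta$ measures how far the signals are from orthogonal. Let $G$ be the Gram matrix of the vectors $\tilde x^\omega/(\sigma\sqrt n)$ at the points that use $C$. Gaussian integration gives
\[
\log Z_C=\frac{L_J}2\Big[\sum_\omega\log(1+G_{\omega\omega})-\log\det(I+G)\Big].
\]
Order $\Omega$ in any way. Let $\mathcal V_J^\omega$ be the span of the earlier $\tilde x^{\omega'}$ that use the same copy of cell $J$ as $\omega$. The successive Schur complements of $I+G$ lie between
$1+G_{\omega\omega}-\|P_{\mathcal V_J^\omega}\tilde x^\omega\|^2/(n\sigma^2)\ge1$ and $1+G_{\omega\omega}$. Hence
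\begin{equation}\label{eq:Z}
0\le\log Z_C\le\frac{L_J}{2n\sigma^2}\sum_{\omega\text{ uses }C}\|P_{\mathcal V_J^\omega}\tilde x^\omega\|^2 .
\end{equation}

Fix a learner $j$. Its \emph{base} $\B$ is the collection of all copies of the cells $J\ni j$. The next lemma says that a small $\eta$ limits what this learner could gain from the rest of the array.

\begin{lemma}\label{lem:view}
For every array, every learner $j$ and every ordering of $\Omega$,
\[
\frac1{|\Omega|}\sum_\omega I\big(x^\omega;\Lambda,\B,x^{<\omega}\,\big|\,\T,B_{[j]}^\omega\big)\le\eta+\E\log Z_j .
\]
\end{lemma}
\begin{proof}
By (A2), the law $\nu_\omega$ of $x^\omega$ given $(\T,B_{[j]}^\omega)$ has density $\ell_{[j]}/Z_j$ with respect to $\mu$. By the chain rule, the sum in the lemma equals
\[
\KL\big(x^\Omega\,|\,\Lambda,\B\,\|\,\textstyle\bigotimes_\omega\nu_\omega\big)
=\KL(x^\Omega\,|\,\Lambda,\B\,\|\,\mu^{\otimes\Omega})-|\Omega|\,\E\log\ell_{[j]}+|\Omega|\,\E\log Z_j .
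\]
Use $\mathsf P$ and $\mathsf Q$ also for their marginals. The first term on the right is at most
\[
\KL(x^\Omega,\B\,|\,\Lambda\,\|\,\mathsf Q)
=\KL(x^\Omega,\B\,|\,\Lambda\,\|\,\mathsf P)+|\Omega|\,\E\log\ell_{[j]}-\sum_{C\in\B}\E\log Z_C .
\]
The divergence from $\mathsf P$ is at most $|\Omega|\eta$, and $\log Z_C\ge0$.
\end{proof}

For $1\le a\le k_j$, the \emph{slice} $S_a$ consists of the signals with $\omega_j=a$ and the copies of cells $J\not\ni j$ with $\omega_j=a$. The base and the slices partition the array. Put $\Lambda_a=(\T,(\Pi^\omega)_{\omega_j=a})$.

To \emph{resample in direction $j$}, keep $(\Lambda_1,\B)$ and discard everything else. Then draw $k$ new slices independently from the law of $S_1$ given $(\Lambda_1,\B)$.

\begin{lemma}[Resampling]\label{lem:resample}
Resampling in direction $j$ produces an array with $k_j=k$, in which the current blackboards are constant in direction $j$. It does not increase $h$. If $\eta=o(n)$ before resampling, then $\zeta=o(n)$ afterwards.
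\end{lemma}
\begin{proof}
Each new slice, together with $(\Lambda_1,\B)$, has the law of $(S_1,\Lambda_1,\B)$. This gives (A2), and shows that the blackboards in every new slice are those recorded in $\Lambda_1$. The new label is therefore equivalent to $\Lambda_1$. Property (A1) holds by construction. Property (A3) holds in direction $j$ because the slices are conditionally i.i.d. In the other directions it is inherited from $(S_1,\Lambda_1,\B)$.

Under $\mathsf Q$, the base and the slices are independent. In the old array, the chain rule, superadditivity, \eqref{eq:cond} and (A3) give
\begin{align*}
\KL(\text{array}\,|\,\Lambda\,\|\,\mathsf Q)
&\ge\KL(\B\,|\,\Lambda\,\|\,\mathsf Q)+\sum_{a=1}^{k_j}\KL(S_a\,|\,\Lambda,\B\,\|\,\mathsf Q)\\
&\ge\KL(\B\,|\,\Lambda_1\,\|\,\mathsf Q)+k_j\,\KL(S_1\,|\,\Lambda_1,\B\,\|\,\mathsf Q).
\end{align*}
The divergence of the new array equals the last line with $k$ in place of $k_j$. The number of points is multiplied by $k/k_j\ge1$, so $h$ does not increase.

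For the last claim, order both arrays slice by slice, with the same order inside each slice. In the new array, put $W^\omega=(\Lambda_1,\B,x^{<\omega})$. Earlier slices are independent of the slice of $\omega$ given $(\Lambda_1,\B)$. They can therefore be omitted from
$I(x^\omega;W^\omega|\T,B_{[j]}^\omega)$.
By (A3), what remains equals the information at the corresponding point of any old slice $a$, computed from $\Lambda_a$, $\B$ and the earlier signals of that slice. This is at most the corresponding term of Lemma~\ref{lem:view} for the old array. By Proposition~\ref{prop:centre}(b), the new array thus satisfies
\[
\frac1{|\Omega|}\sum_\omega I(x^\omega;W^\omega\,|\,\T,B_{[j]}^\omega)=o(n).
\]
Choose $\omega$ uniformly at random. By (A2), it is independent of $(\T,x^\omega,B_{[j]}^\omega)$. So Proposition~\ref{prop:centre}(d) applies with $W=(\omega,W^\omega)$ and $\mathcal V=\mathcal V_J^\omega$, whose dimension is at most $k^d=o(n)$. The average over $\omega$ of $\E\|P_{\mathcal V_J^\omega}\tilde x^\omega\|^2$ is therefore $o(n)$ for every $J$. Summing \eqref{eq:Z} over the copies gives $\zeta=o(n)$.
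\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
Start with the one-point array and an empty blackboard. By Proposition~\ref{prop:centre}(a), $h=\zeta=\eta=0$.

Suppose that $\eta=o(n)$ and that learner $j$ speaks next. Then $h\le\eta=o(n)$, since $\zeta\ge0$. Resample in direction $j$. By Lemma~\ref{lem:resample} and \eqref{eq:eta}, the new array again has $\eta=o(n)$.

Now let learner $j$ speak at every point. Its data and the blackboard are both constant in direction $j$, so all the new messages together are described by $N|\Omega|/k$ bits. By \eqref{eq:cond} and \eqref{eq:k}, adding them to the label increases $\eta$ by at most $(N/k)\log2=o(n)$.

After $T$ turns we still have $\eta=o(n)$. Let $\Pi$ be the final blackboard, and let learner $j$ compute $\hat x$. The label contains each $\Pi^\omega$. Hence (A2), Lemma~\ref{lem:view} and Proposition~\ref{prop:centre}(b) give
\[
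I(x;\Pi\,|\,\T,B_{[j]})=o(n).
\]
Since $\hat x$ is a function of $(\T,B_{[j]},\Pi)$, Proposition~\ref{prop:centre}(c) completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:upper}}
Assume $\alpha_1=\alpha$. For $0<\vartheta<1$, define
\[
\lambda^{(t)}=\vartheta(\delta-\alpha)/\Gamma_t,\qquad E_{t+1}=M(\alpha,\lambda^{(t)}),\qquad E_0=\mathrm{Var}\,X .
\]
The sequence $E_t$ decreases strictly to a limit $E^\vartheta$. By continuity, $E^\vartheta$ minimizes $\phi(\cdot;\alpha,\vartheta(\delta-\alpha)/(\sigma^2+E^\vartheta))$. Every limit point of $E^\vartheta$ as $\vartheta\uparrow1$ is therefore $\alpha$-stable.

Each $\lambda^{(t)}$ is strictly increasing in $\vartheta$. So for all but countably many $\vartheta$, the concave function $\Psi(\alpha,\cdot)$ is differentiable at every $\lambda^{(t)}$. Fix such a $\vartheta$, and an $R$, with $E_R\le\mathcal E(\alpha)+\varepsilon$.

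Assign each cell $J\not\ni1$ to one of its holders. That learner answers residual queries on a fraction $\vartheta$ of the cell, posts the vectors \eqref{eq:g}, and keeps the other rows in reserve. Learner 1 posts the vectors $v^t$. All posted numbers are clipped to $[-n,n]$ and rounded to multiples of $n^{-3}$.

Let $\bar v^0=0$. Let $\bar v^{t+1}$ be the posterior mean given $D_1$ and the vectors $H$ of Lemma~\ref{lem:query} through round $t$. We show by induction that learner 1 can arrange
\begin{equation}\label{eq:track}
\E\|v^t-\bar v^t\|^2=o(n).
\end{equation}
By Lemma~\ref{lem:conc}, this supplies \eqref{eq:gram} in each round and shows that $v^R$ has limiting risk $E_R$.

Suppose that \eqref{eq:track} holds through round $t$, and write $\lambda=\lambda^{(t)}$. Let $H$ be the sum of the Gaussian observations so far, and let $g$ be the sum of the posted vectors \eqref{eq:g}. Then $\E\|g-H\|^2=o(n)$. Learner 1 adds Gaussian noise of variance $\tau_n$ to $g$ and obtains $g'$. If $\tau_n\to0$ slowly enough, then $\E\|g'-H\|^2=o(n)$ and
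\[
I(x;g'|D_1,H,Y_s)\le\E\|g-H\|^2/(2\tau_n)=o(n)\qquad(s\ge0).
\]
Lemma~\ref{lem:suff} gives $I(x;D_1,g')\ge I(x;D_1,H)-o(n)$. For fixed $s>0$, inequality \eqref{eq:immse}, Theorem~\ref{th:rs} and concavity now give
\[
\frac{\mmse(x|D_1,g',Y_s)}n\le\frac2s\big[\Psi(\alpha,\lambda+s)-\Psi(\alpha,\lambda)\big]+o(1)\le E_{t+1}+o(1).
\]
The outer inequality persists if $s=s_n\to0$ slowly enough. In that case \eqref{eq:robust} gives $\mmse(x|D_1,H,g',Y_s)\ge nE_{t+1}-o(n)$. Also $\mmse(x|D_1,H)=nE_{t+1}+o(n)$, by Lemma~\ref{lem:conc}. By Pythagoras, both $\E[x|D_1,g',Y_s]$ and $\bar v^{t+1}$ are within $o(\sqrt n)$ in $L^2$ of $\E[x|D_1,H,g',Y_s]$. They are therefore close to each other.

It remains to supply $Y_s$. Take $L'=n\Gamma_0s=o(n)$ unused reserved rows $(A',y')$, adjusting $s$ so that $L'$ is an integer. Their holder posts $Y'=\sqrt n\,A'^\top y'/\|y'\|$. Put $\Gamma_x=\sigma^2+\|x\|^2/n$. Given $(x,y')$,
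\[
Y'\sim\mathcal N\Big(\frac{\|y'\|}{\sqrt n\,\Gamma_x}\,x,\ I-\frac{xx^\top}{n\Gamma_x}\Big).
\]
The mean differs from $\sqrt s\,x$ by $O(1)$ in $L^2$. The covariance differs from $I$ in one eigenvalue, which is bounded away from zero. Replacing $Y_s$ by $Y'$ thus changes the joint law by $O(1)$ in divergence, so events of vanishing probability keep vanishing probability.

Learner 1 obtains $v^{t+1}$ by evaluating the function $\E[x|D_1,g',Y_s]$ at the posted $Y'$. This function has bounded entries and is $O(n)$-Lipschitz in its last argument, so rounding is harmless. This proves \eqref{eq:track} for $t+1$. \qed

\section{Conclusion and Future Work}
For any fixed number of rounds, joint recovery from bootstrap samples has a sharp critical size. Below it, unlimited local computation and arbitrary overlaps give no advantage over AMP. Above it, one learner that uses its own sample exactly, with help from the others, does strictly better.

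Three questions remain open here. First, the proof of Theorem~\ref{th:lower} needs $T$ and $K$ to be fixed. Second, we do not know whether the message length $n^{1+1/d}$ can be raised to $n^2$ when $d\ge2$. Third, with several barriers we prove that $\mathcal E(\alpha)$ is achievable, but we prove that it is optimal only when $\alpha<\alpha^\star$ or $\mathcal E(\alpha)=\EB$.

\section{Appendix}
\subsection{Proof of Theorem~\ref{th:rs} for $\lambda>0$}\label{app:rs}
Let $Y$ be a scalar observation of $X$ at SNR $\lambda$. Choose a quantization $U\in\{1,\dots,r\}$ of $Y$ with $I(X;Y|U)\le\varepsilon$, and let $u$ be the vector of quantized entries of $Y_\lambda$. Replacing $Y_\lambda$ by $u$ changes $I(x;D,Y_\lambda)/n$ by at most $\varepsilon$. It changes the scalar term of $\phi$ by at most $\varepsilon$ as well. It is therefore enough to prove
\begin{equation}\label{eq:side}
\frac{I(x;D|u)}n\to\min_e\Big\{\si_U\Big(\frac a{\sigma^2+e}\Big)+a\,c(e)\Big\},\qquad
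\si_U(\gamma)=I(X;\sqrt\gamma X+Z|U),
\end{equation}
where $Z$ is standard Gaussian.

Apply the case $\lambda=0$ to the bounded prior $X'=X+bU$, with $b$ so large that $X'$ determines $(X,U)$. Call the data $D'=(A,y')$. The chain rule gives
\[
I(x';D')=I(u;D')+I(x;D|u),\qquad
I(X';\sqrt\gamma X'+Z)=I(U;\sqrt\gamma X'+Z)+\si_U(\gamma).
\]
As $b\to\infty$, the term $I(U;\sqrt\gamma X'+Z)$ tends to the entropy of $U$, locally uniformly in $\gamma>0$. The minimizers stay in a bounded set, because $c(e)\to\infty$ and the value at $e=0$ is bounded in $b$.

The term $I(u;D')/n$ has the same limit when $n\to\infty$ and then $b\to\infty$. Indeed, $\|y'-bAu\|\le C\sqrt n$ with high probability, with $C$ independent of $b$. If $u'$ differs from $u$ in at least $\theta n$ places, then
\[
\mathbb P\big\{b\|A(u-u')\|\le2C\sqrt n\big\}\le\big(C'/(b\sqrt\theta)\big)^{an+o(n)} .
\]
For large $b$, a union bound over the $r^n$ choices of $u'$ shows that least squares recovers all but $\theta n$ entries of $u$. Fano's inequality gives the claim. Cancelling the entropy of $U$ proves \eqref{eq:side}. \qed

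\subsection{Proof of Lemma~\ref{lem:conc}}
Write $M=M(a,\lambda)$. Apply \eqref{eq:immse} on both sides of $\lambda$, together with Theorem~\ref{th:rs}. This gives $\E\|x-\bar v\|^2/n\to M$.

Let $W$ be the sign of $\langle x-\bar v,w\rangle$, and apply \eqref{eq:robust} to the estimate $\bar v+\theta Ww$. We get $2\theta\,\E|\langle x-\bar v,w\rangle|\le O(\theta^2n)+o(n)$. Letting $\theta\downarrow0$ proves the second assertion.

For the first, let $p$ be the density of $Y_s$ given $S$. Up to a constant, $\log p(Y_s)$ is a difference of two terms of the form
\[
\log\int\exp\big(-\tfrac12\|z'+A'(x-x')\|^2\big).
\]
Here $x'$ is integrated against the prior, $z'$ is standard Gaussian, and $A'$ stacks $A/\sigma$ and multiples of $I$. Given $x$, each term has variance $O(n)$ by the Gaussian Poincar\'e inequality. Its conditional mean is a symmetric, $O(\sqrt n)$-Lipschitz function of $x$. The sorted vector $x$ is within $o(\sqrt n)$ in $L^2$ of a deterministic vector. Hence $\log p(Y_s)/n$ concentrates, and
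\[
-\tfrac1n\log p(Y_s)\to\tfrac12(1+\log2\pi)+\Psi(a,\lambda+s)-\Psi(a,\lambda)\quad\text{in probability}.
\]
Fix $e<M$, and let $q$ be the density of $\mathcal N(\sqrt s\,\bar v,(1+se)I)$. On the event $\|x-\bar v\|^2\le ne$,
\[
-\tfrac1n\log q(Y_s)\le\tfrac12(1+\log2\pi)+se/2+o_P(1).
\]
For small $s$, this makes $q(Y_s)/p(Y_s)$ exponentially large. That ratio has mean one, so the event has vanishing probability. Together with the convergence of the mean, this proves the first assertion. \qed

\subsection{Proof of Lemma~\ref{lem:query}}
The matrix $\hat A=[A,\ z/\sqrt n]$ has i.i.d.\ $\mathcal N(0,1/n)$ entries. Put $w^r=(x-v^r,\sigma\sqrt n)$, so that $\hat Aw^r=y-Av^r$, and put $b^r=\Gamma_r^{-1}w^r-\Gamma_{r-1}^{-1}w^{r-1}$. By \eqref{eq:gram}, $\langle b^r,b^{r'}\rangle/n$ tends to $\kappa_r$ if $r=r'$ and to zero otherwise. So the component $\bar b$ of $b^t$ orthogonal to $b^0,\dots,b^{t-1}$ equals $b^t+o_P(\sqrt n)$.

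Condition on $x$, the outside data, all auxiliary randomness used so far, and the products $\hat Ab^r$ and $\hat A^\top u^r$ for $r<t$. This determines $b^t$. The part of $\hat A$ that is orthogonal to the earlier $u^r$ on the left and to the earlier $b^r$ on the right is still i.i.d.\ Gaussian. The vector $u^t$ is the image of $\bar b$ under this part. Hence $\|u^t\|^2/n\to\beta\kappa_t$.

Now condition on $u^t$ as well. It is orthogonal to $\hat Ab^r$ for $r<t$, so
\[
\hat A^\top u^t=\frac{\|u^t\|^2}{\|\bar b\|^2}\,\bar b+\frac{\|u^t\|}{\sqrt n}\,\xi^\perp ,
\]
where $\xi^\perp$ is standard Gaussian on the orthogonal complement of $b^0,\dots,b^t$. Complete it with independent Gaussians in those $t+1$ directions. The result $\xi$ is standard Gaussian and independent of everything conditioned on. On the vanishing event that $b^0,\dots,b^t$ are linearly dependent, draw $\xi$ afresh. Then
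\[
\hat A^\top u^t=\beta\,b^t+\sqrt{\beta\kappa_t}\,\xi+o_P(\sqrt n).
\]
The first $n$ coordinates give $g^t=H^t+o_P(\sqrt n)$. Both $\|g^t\|/\sqrt n$ and $\|H^t\|/\sqrt n$ have bounded fourth moments, so the estimate also holds in $L^2$. \qed

\begin{thebibliography}{99}
\bibitem{dmm} D. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, 2009.
\bibitem{bm} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{rp} G. Reeves and H. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{adaptive} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Related Fields}, 2019; arXiv:1705.02780.
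\bibitem{kmssz} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun, and L. Zdeborov\'a, ``Probabilistic reconstruction in compressed sensing: Algorithms, phase diagrams, and threshold achieving matrices,'' \emph{J. Stat. Mech.}, 2012.
\bibitem{bagging} L. Breiman, ``Bagging predictors,'' \emph{Machine Learning}, 1996.
\bibitem{bolasso} F. Bach, ``Bolasso: Model consistent Lasso estimation through the bootstrap,'' in \emph{ICML}, 2008.
\bibitem{jobs} L. Liu, S. Chin, and T. D. Tran, ``JOBS: Joint-sparse optimization from bootstrap samples,'' arXiv:1810.03743, 2018.
\bibitem{takahashi} T. Takahashi, ``Role of bootstrap averaging in generalized approximate message passing,'' arXiv:2302.00891, 2023.
\bibitem{koriyama} T. Koriyama, P. Patil, J.-H. Du, K. Tan, and P. Bellec, ``Precise asymptotics of bagging regularized M-estimators,'' arXiv:2409.15252, 2024.
\bibitem{cm} M. Celentano and A. Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' \emph{Ann. Statist.}, 2022.
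\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{COLT}, 2020.
\bibitem{mwu} A. Montanari and Y. Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101, 2022.
\bibitem{mwein} A. Montanari and A. Wein, ``Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation,'' arXiv:2212.06996, 2022.
\bibitem{fjsw} D. Fu, C. Jones, Y. Sohn, and A. Wein, ``Degree-$o(n)$ optimality of approximate message passing,'' arXiv:2611.35830, 2026.
\bibitem{braverman} M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{STOC}, 2016.
\bibitem{dudeja} R. Dudeja and D. Hsu, ``Statistical-computational trade-offs in tensor PCA and related problems via communication complexity,'' \emph{Ann. Statist.}, 2024.
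\bibitem{cfl} A. Chandra, M. Furst, and R. Lipton, ``Multi-party protocols,'' in \emph{STOC}, 1983.
\bibitem{bns} L. Babai, N. Nisan, and M. Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. System Sci.}, 1992.
\bibitem{klm} Z. Kelley, S. Lovett, and R. Meka, ``Explicit separations between randomized and deterministic Number-on-Forehead communication,'' in \emph{STOC}, 2024.
\bibitem{szegedy} B. Szegedy, ``An information theoretic approach to Sidorenko's conjecture,'' arXiv:1406.6738, 2014.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{bolthausen} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, 2014.
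\end{thebibliography}
\end{document}
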